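# Lower Bounds Beyond Affine Examples for Deterministic Methods for Strongly Monotone and Relaxed Cocoercive Lipschitz Equations in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a deterministic method can solve $Bx=0$ in an infinite-dimensional Hilbert space by evaluating $B$, when $B$ satisfies finitely many quadratic inequalities such as Lipschitz continuity, strong monotonicity, or relaxed cocoercivity. These inequalities define a plane region $\Omega$. We assume that $\Omega$ is a closed Jordan region with transversal corners and that its real points are positive. For affine $B$, the best linear rate is given by a conformal map. We prove that this rate can also be attained for nonlinear $B$ if and only if $\Omega$ is a disk. In particular, nonlinear equations are strictly harder than affine ones for $\omega$-Lipschitz relaxed $(u,v)$-cocoercive mappings with $|v-u\omega^2|<\omega$, and for strongly monotone Lipschitz mappings with any condition number $\kappa>1$. In the latter case the gap persists in the leading term as $\kappa\to\infty$. For the translates $\Omega+t$, we find the optimal nonlinear rate asymptotically as $t\to\infty$, and show that plain steepest descent attains it.

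## 1. Introduction

Let $H$ be a real, separable, infinite-dimensional Hilbert space. A mapping $B:H\to H$ is $\omega$-Lipschitz continuous and relaxed $(u,v)$-cocoercive if, for all $x,x'\in H$,

$$\|Bx-Bx'\|\le\omega\|x-x'\|,\qquad \langle Bx-Bx',x-x'\rangle\ge -u\|Bx-Bx'\|^2+v\|x-x'\|^2. \tag{1.1}$$

We allow $u=0$, in which case $B$ is $v$-strongly monotone.

Chantarangsi, Jaiboon, and Kumam [1] use such mappings, with $v>u\omega^2$, in a viscosity version of Yamada's hybrid steepest descent method [2]. The mapping $B$ enters their scheme through the step

$$x\longmapsto x-\alpha Bx, \tag{1.2}$$

which goes back to Zarantonello [3]. Put $\cos\tau=(v-u\omega^2)/\omega$. With the best $\alpha$, the estimate in [1, Lemma 3.2] gives the contraction factor $\sin\tau$. A large literature modifies (1.2) by adding viscosity, inertial, or extragradient terms. We ask how much any modification can achieve. Since we are after lower bounds, it suffices to consider variational inequalities on the whole space, that is, equations $Bx=0$.

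Both conditions in (1.1) are quadratic inequalities. More generally, given real numbers $a_i,b_i,c_i$, $1\le i\le l$, put

$$Q_i(h,y)=a_i\|h\|^2+2b_i\langle h,y\rangle+c_i\|y\|^2,\qquad q_i(z)=a_i+2b_i\operatorname{Re}z+c_i|z|^2,$$

and define

$$\begin{aligned}\Omega&=\{z\in\mathbb C:q_i(z)\ge0\ \text{for all } i\},\\ \mathcal M(\Omega)&=\{B:H\to H:\ Q_i(x-x',Bx-Bx')\ge0\ \text{for all } i,x,x'\}.\end{aligned} \tag{1.3}$$

If $|z|=\|y\|/\|h\|$ and $\operatorname{Re}z=\langle h,y\rangle/\|h\|^2$, then $Q_i(h,y)=\|h\|^2q_i(z)$. Thus $\mathcal M(\Omega)$ consists of the mappings whose scaled relative graph, in the sense of Ryu, Hannah, and Yin [4], lies in $\Omega$.

We call $\Omega$ *regular* if the following conditions hold.

(R1) $\Omega$ is the closure of a bounded Jordan domain.

(R2) At each point of $\Omega$, the gradients of those $q_i$ which vanish there are linearly independent.

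We call $\Omega$ *positive* if $\Omega\cap\mathbb R\subset(0,\infty)$. For a positive regular region, each $B\in\mathcal M(\Omega)$ has exactly one zero $x^*$ (Lemma 2.3).

**Special Examples**

(1) If $\Omega$ is the disk $|z-c|\le R$, with $0<R<c$, then $B\in\mathcal M(\Omega)$ means that $I-B/c$ is an $R/c$-contraction.

(2) For $\mu$-strongly monotone, $L$-Lipschitz mappings with $0<\mu<L$, the region is the circular segment $\{|z|\le L,\ \operatorname{Re}z\ge\mu\}$.

(3) For (1.1) with $u,v>0$ and $|v-u\omega^2|<\omega$, the region is a crescent. If $v<u\omega^2$, the mappings need not be monotone. They are semimonotone in the sense of [5].

A *deterministic method* evaluates $B$ at points $x_0,x_1,\ldots$ and produces estimates $\hat x_0,\hat x_1,\ldots$. Here $x_n$ and $\hat x_n$ are arbitrary functions of $Bx_0,\ldots,Bx_{n-1}$. We impose no linearity, continuity, or memory restriction. The optimal rate is

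$$\rho(\Omega)=\limsup_{n\to\infty}\left(\inf_{\text{methods}}\ \sup_{B\in\mathcal M(\Omega),\ x^*\ne0}\frac{\|\hat x_n-x^*\|}{\|x^*\|}\right)^{1/n}. \tag{1.4}$$

We write $\rho_{\rm aff}(\Omega)$ when the supremum is restricted to affine $B$.

The affine rate is classical and comes from potential theory; see [6]. For example (2), Beckermann, Goreinov, and Tyrtyshnikov [7] showed that Krylov methods improve the factor $\sin\tau$ to

$$2\sin\frac{\pi\tau}{4\pi-2\tau},\qquad \cos\tau=\frac{\mu}{L}=\frac1\kappa. \tag{1.5}$$

For nonlinear mappings in the same class, extragradient and dual extrapolation methods give rates of the form $1-c/\kappa$; see Tseng [8] and Nesterov and Scrimali [9]. The lower bounds for this class that we know of come from affine examples, in the tradition of Nemirovsky [10]; see [11, 12]. Such examples cannot give more than (1.5).

Two known results point in opposite directions. For contractions, Park and Ryu [13] found the exact complexity, and their worst case is affine. For gradients of smooth strongly convex functions, Drori and Taylor [14] proved a lower bound that is strictly larger than the one for quadratics. Their theorem is the closest precedent for ours. Its rate $1-\kappa^{-1/2}$ lies below (1.5), however, and its proof uses an exact extension theory for smooth convex functions. The analogous extension property fails for monotone Lipschitz mappings [15].

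In this paper we prove that, for every positive regular region,

$$\rho(\Omega)=\rho_{\rm aff}(\Omega)\quad\Longleftrightarrow\quad\Omega\text{ is a disk}. \tag{1.6}$$

Hence no deterministic method carries the Krylov rate (1.5) over to all nonlinear strongly monotone Lipschitz equations. This includes Anderson acceleration and quasi-Newton methods. For this class the gap remains in the leading term as $\kappa\to\infty$. We also determine $\rho(\Omega+t)$ asymptotically as $t\to\infty$, for every regular $\Omega$.

The proof of (1.6) starts from a worst-case linear operator, which reveals one new coordinate at each evaluation. A skew-symmetric perturbation makes the coordinates of the solution decay more slowly, but it reveals one coordinate too many. We make the extra coordinate nonnegative by adding a nonlinear term, and then remove it by taking a coordinatewise minimum. The input and output of the added term lie almost entirely in different frequency bands. When $\Omega$ is not a disk, the bands can be chosen so that none of the defining inequalities is tight on both.

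## 2. Preliminaries

We denote the open unit disk by $\mathbb D$ and the unit circle by $\mathbb T$, and we put $d(w)=|1-w|^2$.

Let $\Omega$ be regular. The gradient of $q_i$ at $z$ is $2(b_i+c_iz)$. By (R2), every $q_i$ is positive in the interior of $\Omega$, and one or two of them vanish at each boundary point. Points where two vanish are called *corners*. There are finitely many corners, none of them is real, and their interior angles lie in $(0,\pi)$.

Let $\psi$ be the conformal map of $\mathbb D$ onto $(\mathbb C\cup\{\infty\})\setminus\Omega$ with

$$\psi(w)=-\frac{\operatorname{cap}\Omega}{w}+O(1)\quad (w\to0),$$

where $\operatorname{cap}\Omega>0$ is the logarithmic capacity.

**Lemma 2.1** (see [16]). *The map $\psi$ extends homeomorphically to $\overline{\mathbb D}$ and commutes with complex conjugation. It maps $(0,1]$ onto $(-\infty,\min(\Omega\cap\mathbb R)]$, with $\psi'>0$ there. It is analytic, with nonzero derivative, at each point of $\mathbb T$ that is not mapped to a corner. The function*

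$$W(w)=\sqrt{w^2\psi'(w)},\qquad W(0)>0,$$

*is holomorphic in $\mathbb D$, continuous on $\overline{\mathbb D}$, and zero exactly at the preimages of the corners.*

*Proof.* The assertions about $\psi$ follow from Carathéodory's theorem, uniqueness of the Riemann map, and Schwarz reflection. Let $\psi(w_c)$ be a corner with exterior angle $\Theta\in(\pi,2\pi)$. Straighten its two sides by a Möbius map, take the power $\pi/\Theta$, and reflect. This gives $\psi'(w)=O(|w-w_c|^{\Theta/\pi-1})$. Since $w^2\psi'$ has no zero in $\mathbb D$, the assertions about $W$ follow. ∎

**Lemma 2.2** (compare [7]). *Let $u,v\ge0$ and $v-u\omega^2=\omega\cos\tau$ with $0<\tau<\pi$. The region of (1.1) is regular, and it is positive if $v>0$. Put*

$$\Theta=2\pi-\tau+\arg(1+2u\omega e^{i\tau}),\qquad \vartheta(s)=\arg(s+\omega e^{i\tau}).$$

*Then, for $s\ge0$,*

$$\psi^{-1}(-s)=\frac{\sin(\pi\vartheta(s)/\Theta)}{\sin\big(\pi(\pi-\tau+\vartheta(s))/\Theta\big)}. \tag{2.1}$$

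*Proof.* The curves $|z|=\omega$ and $\operatorname{Re}z+u|z|^2=v$ cross at $\omega e^{\pm i\tau}$. Comparing their normals shows that the exterior angle is $\Theta$. The interval $\Omega\cap\mathbb R$ contains $\omega$, and its left endpoint is the nonnegative root of $z+uz^2=v$.

The map $z\mapsto(z-\omega e^{i\tau})/(z-\omega e^{-i\tau})$ takes the exterior of $\Omega$ onto a sector of opening $\Theta$. The images of $\infty$ and $-s$ have modulus one. Measured from the side containing the image of $\omega$, their arguments are $\pi-\tau$ and $\pi-\tau+2\vartheta(s)$. Map the sector onto the upper half-plane by the power $\pi/\Theta$, and call the two resulting points $\zeta_1,\zeta_2$. Then $\psi^{-1}(-s)=|\zeta_2-\zeta_1|/|\zeta_2-\bar\zeta_1|$, which is (2.1). ∎

The case $u=v=0$, $\omega=1$ is the half-disk $\Omega_0=\{|z|\le1,\ \operatorname{Re}z\ge0\}$. Letting $s\to0$ and $s\to\infty$ in (2.1), we obtain

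$$\psi(1)=0,\qquad \psi'(1)=\frac{3\sqrt3}{4},\qquad \operatorname{cap}\Omega_0=\frac4{3\sqrt3}. \tag{2.2}$$

**Lemma 2.3.** *If $\Omega$ is positive and regular, then every $B\in\mathcal M(\Omega)$ is bijective.*

*Proof.* Let $\delta>0$ be the distance from $\Omega$ to $(-\infty,0]$. For $s\ge0$, the mapping $B+sI$ multiplies distances by at least $\delta$. By the contraction principle it is onto for large $s$. The same principle shows that if it is onto for some $s\ge0$, then it is onto for every $s'$ with $|s-s'|<\delta$. Finitely many steps lead to $s=0$. ∎

From now on we identify $H$ with the real space $\ell^2(\mathbb Z)$, with standard basis $(e_j)$. We put

$$(Zx)_j=x_{j+1},\qquad V_k=\{x:x_j=0\text{ for all }j>k\}.$$

A continuous function $f$ on $\mathbb T$ with $f(\bar w)=\overline{f(w)}$ defines a bounded real operator $f(Z)$, whose adjoint is $\bar f(Z)$. If $\sigma_h$ is the spectral measure of $Z$ at $h$, then

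$$\langle f(Z)h,g(Z)h\rangle=\int_{\mathbb T}\operatorname{Re}(\bar fg)\,\mathrm d\sigma_h,\qquad \sigma_{f(Z)h}=|f|^2\sigma_h. \tag{2.3}$$

For $0<r<1$, we say that $x$ has *$r$-tail* $c$ if $x_j=cr^j$ for all large $j$. We denote by $x^{(r)}$ the vector with coordinates $r^j$ for $j\ge1$ and $0$ for $j\le0$. Uniform approximation by polynomials gives two facts.

(P1) If $f$ belongs to the disk algebra, then $f(Z)V_k\subset V_k$, and $f(Z)$ multiplies $r$-tails by $f(r)$.

(P2) If $wf(w)$ belongs to the disk algebra, then $f(Z)V_k\subset V_{k+1}$, and $f(Z)$ multiplies $r$-tails by $f(r)$.

The next lemma is the resisting oracle argument of Nemirovsky and Yudin.

**Lemma 2.4** (compare [10, 17]). *Let $\Omega$ be positive and regular, and let $0<r<1$. Suppose that $F\in\mathcal M(\Omega)$, that $F(V_k)\subset V_{k+1}$ for all $k\ge0$, and that $F(x^{(r)})$ has $r$-tail $0$. Then there is $c>0$ such that every deterministic method admits a mapping $B\in\mathcal M(\Omega)$, with zero $x^*\ne0$, for which*

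$$\|\hat x_n-x^*\|\ge c\,r^n\|x^*\|\qquad\text{for all }n\ge0. \tag{2.4}$$

*If $F$ is affine, then so is $B$.*

*Proof.* Choose $k\ge0$ with $F(x^{(r)})\in V_k$, and put $F_0=F-F(x^{(r)})$. Fix $a\in\Omega\cap\mathbb R$. Fix also orthonormal vectors $f_j$, $j\le k$, whose closed span has infinite codimension.

Suppose that $n$ evaluations have been answered and that $f_j$ has been chosen for $j\le k+n$. The method now determines $x_n$ and $\hat x_n$. Choose a unit vector $f_{k+n+1}$ orthogonal to the earlier $f_j$ and to $x_0,\hat x_0,\ldots,x_n,\hat x_n$. Put $y=\sum_{j\le k+n}\langle x_n,f_j\rangle e_j$, so that $F_0(y)\in V_{k+n+1}$. Answer the query $x_n$ by

$$\sum_{j\le k+n+1}F_0(y)_jf_j+a\Big(x_n-\sum_{j\le k+n}y_jf_j\Big).$$

This process defines an isometry $U$ with $Ue_j=f_j$ for all $j$. All the answers agree with

$$B=UF_0U^*+a(I-UU^*).$$

The forms $Q_i$ are additive over orthogonal sums, so $B\in\mathcal M(\Omega)$. The zero of $B$ is $x^*=Ux^{(r)}$. Since $\hat x_n\perp f_j$ for $j>k+n$, inequality (2.4) holds with $c=r^k$. ∎

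**Lemma 2.5** (compare [6, 7, 11]). *If $\Omega$ is positive and regular, then $\rho_{\rm aff}(\Omega)=\psi^{-1}(0)$.*

*Proof.* Put $r_0=\psi^{-1}(0)$. By (2.3), $\psi(Z)\in\mathcal M(\Omega)$. Hence (P2) and Lemma 2.4 give $\rho_{\rm aff}\ge r_0$.

Conversely, let $Bx=A(x-x^*)$ with $A\in\mathcal M(\Omega)$ linear, and complexify $A$. The inequalities (1.3) persist, with the real part of the inner product. Suppose that $\|(A_n-z_n)h_n\|\to0$ for such operators $A_n$, unit vectors $h_n$, and numbers $z_n\to z$. Then $q_i(z)=\lim Q_i(h_n,A_nh_n)\ge0$, so $z\in\Omega$. The boundary of a spectrum consists of approximate eigenvalues, and $\mathbb C\setminus\Omega$ is connected. It follows that the spectrum of $A$ lies in $\Omega$, and that its resolvent is bounded on compact subsets of $\mathbb C\setminus\Omega$, uniformly in $A$.

The Faber polynomials $P_n$ of $\Omega$ are real, have degree $n$, and satisfy $|P_n|^{1/n}\to1/|\psi^{-1}|$ locally uniformly on $\mathbb C\setminus\Omega$; see [18]. Since $B0=-Ax^*$, the vector

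$$\hat x_n=x^*-P_n(A)x^*/P_n(0)$$

can be computed from $n$ evaluations. Cauchy's formula on the curve $\psi(\{|w|=r\})$ now gives $\rho_{\rm aff}\le r_0/r$ for each $r\in(0,1)$. ∎

## 3. Main Results

We first construct a mapping which preserves every $V_k$ and acts on certain geometric tails like $Z-Z^{-1}$. The operator $Z-Z^{-1}$ itself does not preserve $V_k$. The mapping is almost monotone on each of two prescribed sets of frequencies.

**Lemma 3.1.** *Let $E_1,E_2\subset\mathbb T$ be closed and symmetric under conjugation, with $E_1\ne\mathbb T$ and $1\notin E_2$. Let $0<r_0<1$ and $\delta>0$. There exist a mapping $N:H\to H$, a number $\Lambda>0$, and continuous functions $\chi_1,\chi_2:\mathbb T\to[0,\infty)$ and $\xi:(0,1]\to\mathbb R$ with the following properties.*

(i) *$N(V_k)\subset V_k$ for every $k$.*

(ii) *If $x$ has $r$-tail $c>0$, then $Nx$ has $r$-tail $c\,\xi(r)$. Moreover,*

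$$\xi(r_0)=r_0-r_0^{-1},\qquad \xi(r)=2(r-1)+O((1-r)^2)\quad(r\to1).$$

(iii) *For $s=1,2$, we have $\chi_s\le\delta$ on $E_s$. For all $x,x'$, with $h=x-x'$ and $g=Nx-Nx'$,*

$$\langle h,g\rangle\ge\frac{\|g\|^2}{2\Lambda}-\int_{\mathbb T}\chi_s\,d\ \mathrm d\sigma_h. \tag{3.1}$$

*Proof.* Take a nonzero, smooth, even, nonnegative function $f(\theta)$ on the circle. Choose its support so close to $\theta=0$ that $\hat f(1)>0$ and that $f*f$ vanishes near $E_2$. Put

$$\alpha_n=n\,\hat f(n)^2/\hat f(1)^2.$$

This sequence is odd and rapidly decreasing, with $\alpha_1=1$ and $\alpha_n\ge0$ for $n\ge1$. The sum $\sum_n\alpha_nw^{-n}$ is a multiple of the derivative of $f*f$, so it vanishes on $E_2$. For $M\ge1$, let

$$\varphi(w)=\sum_{n=1}^M\alpha_n(w^{-n}-w^n).$$

Since $|w^{-n}-w^n|\le2n|1-w|$ on $\mathbb T$, we have

$$|\varphi|^2\le Kd\ \text{ on }\mathbb T,\qquad |\varphi|^2\le\eta_Md\ \text{ on }E_2, \tag{3.2}$$

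where $K$ is independent of $M$ and $\eta_M\to0$.

The complement of $E_1$ in $\mathbb C$ is connected. By Runge's theorem, $1/w$ can be approximated uniformly on $E_1$ by polynomials, which we may take real by symmetry. Hence there is a real polynomial $P$ with $P(0)=1$ and $|P|<1$ on $E_1$. Make the following choices in order.

1. Choose $t_1>0$ with $t_1K\le\delta/2$.
2. Put $\lambda(w)=(1-w)(1-w/r_0)P(w)^n$, with $n$ so large that $|\lambda|^2/t_1\le\delta d/2$ on $E_1$.
3. Choose $t_2$ so large that $|\lambda|^2/t_2\le\delta d/2$ on $\mathbb T$.
4. Choose $M$ so large that $t_2\eta_M\le\delta/2$.

Both $\varphi$ and $\lambda$ are divisible by $1-w$. Thus the functions

$$\chi_s=\frac\delta2+\frac{t_s|\varphi|^2+t_s^{-1}|\lambda|^2}{2d}$$

extend continuously to $\mathbb T$, and $\chi_s\le\delta$ on $E_s$.

With absolute values and minima taken coordinatewise, define

$$Yx=(Z-Z^{-1})x+\varphi(Z)\,|\lambda(Z)x|,\qquad Nx=\min\{\Lambda x,\ Yx\}. \tag{3.3}$$

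Write $y=Yx-Yx'$. Then $\|y\|\le\|(Z-Z^{-1})h\|+\|\varphi(Z)\|\,\|\lambda(Z)h\|$. We can therefore fix $\Lambda$ so large that, for all $x,x'$,

$$\|y\|^2\le\Lambda\delta\int d\ \mathrm d\sigma_h. \tag{3.4}$$

To prove (i), let $x\in V_k$. Then $\lambda(Z)x\in V_k$, and its $k$th coordinate is $x_k$ because $\lambda(0)=1$. For $j>k$,

$$(Yx)_j=-x_{j-1}+\sum_{n\le k}\alpha_{j-n}\,|(\lambda(Z)x)_n|.$$

Every term of the sum is nonnegative. If $j=k+1$, one of these terms is $|x_k|$. If $j>k+1$, then $x_{j-1}=0$. In both cases $(Yx)_j\ge0$, and so $(Nx)_j=0$.

The operators $\varphi(Z)$ and $\lambda(Z)$ are finite combinations of shifts. Hence (ii) holds with

$$\xi(r)=\min\{\Lambda,\ r-r^{-1}+\varphi(r)|\lambda(r)|\},$$

because $\lambda(r_0)=\lambda(1)=\varphi(1)=0$.

To prove (iii), observe that $g_j$ lies between $\Lambda h_j$ and $y_j$. Thus $(g_j-\Lambda h_j)(g_j-y_j)\le0$. Summing over $j$ gives

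$$\langle h,g\rangle\ge\langle h,y\rangle+\frac{\|g\|^2-\langle g,y\rangle}{\Lambda}\ge\langle h,y\rangle+\frac{\|g\|^2-\|y\|^2}{2\Lambda}. \tag{3.5}$$

Since $Z-Z^{-1}$ is skew-symmetric,

$$\langle h,y\rangle\ge-\|\varphi(Z)^*h\|\,\|\lambda(Z)h\|\ge-\frac12\int\big(t_s|\varphi|^2+t_s^{-1}|\lambda|^2\big)\,\mathrm d\sigma_h. \tag{3.6}$$

Combining (3.4)–(3.6), we obtain (3.1). ∎

We now use $N$ to perturb the extremal linear operator $\psi(Z)$. The inequalities are checked frequency by frequency, as in the theory of integral quadratic constraints [19].

**Theorem 3.2.** *Let $\Omega$ be regular and not a disk, and let $0<r_0<1$. There exist $F\in\mathcal M(\Omega)$ and a continuous function $m:(0,1]\to\mathbb R$ such that*

(i) *$F(V_k)\subset V_{k+1}$ for every $k$;*

(ii) *$F(x^{(r)})$ has $r$-tail $m(r)$ for every $r\in(0,1)$;*

(iii) *$m(r_0)<\psi(r_0)$, $m(1)=\psi(1)$, and the left derivative $m'(1)$ exists and exceeds $\psi'(1)$.*

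*Proof.* The proof has five steps.

*Step 1. The contact sets.* On $\mathbb T$, put

$$\Gamma_i=\{w:q_i(\psi(w))=0\},\qquad \nu_i=b_i+c_i\psi,\qquad T(w)=W(w)/w.$$

The closed symmetric sets $\Gamma_i$ cover $\mathbb T$. The real point $\psi(1)$ is not a corner. We may therefore number the inequalities so that $\Gamma_1$ contains a neighborhood of $1$ in $\mathbb T$, while $1\notin\Gamma_i$ for $i\ge2$. Since $\Omega$ is not a disk, $\Gamma_1\ne\mathbb T$.

We have $|\nu_i|^2=b_i^2-a_ic_i+c_iq_i(\psi)$. Hence $|\nu_i|$ has a constant value $\beta_i$ on $\Gamma_i$, and $\beta_i>0$ by (R2). If $\Gamma_i$ is empty, put $\beta_i=1$.

Let $w\in\Gamma_i$ be a point that is not mapped to a corner. Then $\nu_i(w)$ and $w\psi'(w)=W(w)^2/w$ are both inward normals to $\Omega$ at $\psi(w)$. Thus $\nu_i=\beta_iW^2/(w|W|^2)$, and

$$\bar\nu_i\,w\psi'=\beta_i|W|^2,\qquad \nu_i\bar T=\beta_iW\qquad\text{on }\Gamma_i. \tag{3.7}$$

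These identities also hold at the preimages of corners, where all their terms vanish. In particular, the continuous function

$$\gamma_i=\nu_i\bar T-\beta_iW$$

vanishes on $\Gamma_i$.

*Step 2. An inward linear perturbation.* We claim that there is a function $p$, real on $(0,1]$ and analytic near $1$, such that $wp(w)$ is in the disk algebra, $p(1)=0$, and

$$\operatorname{Re}(\bar\nu_ip)\ge(1+\beta_i|W|^2)\,d\qquad\text{on }\Gamma_i,\quad 1\le i\le l. \tag{3.8}$$

By (R2) and Lagrange interpolation, there is a polynomial $\ell$ with $\operatorname{Re}(-\bar\nu_i\,w\ell)>0$ at each point of $\Gamma_i$ that is mapped to a corner, for every $i$. These points occur in nonreal conjugate pairs, so $\ell$ can be taken real. Put

$$p_0(w)=K_0(1-w)\,w\psi'(w)+(1-w)^2\ell(w).$$

On $\mathbb T$ we have $\operatorname{Re}(1-w)=d/2$ and $(1-w)^2=-wd$. By (3.7),

$$\operatorname{Re}(\bar\nu_ip_0)=\Big(\tfrac12K_0\beta_i|W|^2+\operatorname{Re}(-\bar\nu_i\,w\ell)\Big)d\qquad\text{on }\Gamma_i. \tag{3.9}$$

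The second term in parentheses is positive near the preimages of corners. Away from them, $|W|$ is bounded below. For large $K_0$, the expression in parentheses is therefore positive on the compact set $\Gamma_i$, for every $i$. A large multiple $p$ of $p_0$ satisfies (3.8).

*Step 3. Definition of $F$.* Choose $\delta>0$ so small that

$$\delta p(r_0)+r_0\psi'(r_0)(r_0-r_0^{-1})<0,\qquad \delta p'(1)+2\psi'(1)>0. \tag{3.10}$$

Apply Lemma 3.1 with $E_1=\Gamma_1$ and $E_2=\bigcup_{i\ge2}\Gamma_i$, and write $\chi_i=\chi_2$ for all $i\ge2$. For $\varepsilon>0$, define

$$Fx=\psi(Z)x+\varepsilon\Big(\delta\,p(Z)x+T(Z)\,N\big(W(Z)x\big)\Big). \tag{3.11}$$

Assertion (i) follows from (P1), (P2), and Lemma 3.1(i). Since $W(r)>0$ and $T(r)W(r)=r\psi'(r)$, assertion (ii) holds with

$$m(r)=\psi(r)+\varepsilon\big(\delta p(r)+r\psi'(r)\xi(r)\big).$$

Assertion (iii) follows from (3.10) and Lemma 3.1(ii). It remains to prove that $F\in\mathcal M(\Omega)$ when $\varepsilon$ is small.

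*Step 4. Reduction to a scalar inequality.* Fix $i$ and $x,x'\in H$. Put

$$h=x-x',\qquad g=N(W(Z)x)-N(W(Z)x'),\qquad G=\delta p(Z)h+T(Z)g.$$

Expanding the quadratic form gives

$$Q_i(h,Fx-Fx')=\int q_i(\psi)\,\mathrm d\sigma_h+2\varepsilon\langle\nu_i(Z)h,G\rangle+c_i\varepsilon^2\|G\|^2. \tag{3.12}$$

Apply (3.1) to the points $W(Z)x$ and $W(Z)x'$, and then use Young's inequality. We get

$$\begin{aligned}\langle\nu_i(Z)h,T(Z)g\rangle&=\beta_i\langle W(Z)h,g\rangle+\langle\gamma_i(Z)h,g\rangle\\ &\ge\frac{\beta_i}{4\Lambda}\|g\|^2-\int\Big(\beta_i\chi_i|W|^2d+\frac{\Lambda}{\beta_i}|\gamma_i|^2\Big)\mathrm d\sigma_h.\end{aligned} \tag{3.13}$$

Define

$$\Phi_i=\delta\operatorname{Re}(\bar\nu_ip)-\beta_i\chi_i|W|^2d-\frac\Lambda{\beta_i}|\gamma_i|^2.$$

This function does not depend on $\varepsilon$, $x$, or $x'$. Since $\|G\|^2\le2\delta^2\|p(Z)h\|^2+2\|T(Z)\|^2\|g\|^2$, relations (3.12) and (3.13) yield

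$$\begin{aligned}Q_i(h,Fx-Fx')\ge{}&\int\Big(q_i(\psi)+2\varepsilon\Phi_i-2|c_i|\varepsilon^2\delta^2|p|^2\Big)\mathrm d\sigma_h\\ &+\Big(\frac{\varepsilon\beta_i}{2\Lambda}-2|c_i|\varepsilon^2\|T(Z)\|^2\Big)\|g\|^2.\end{aligned} \tag{3.14}$$

The coefficient of $\|g\|^2$ is nonnegative for small $\varepsilon$.

*Step 5. The integrand in (3.14) is nonnegative for small $\varepsilon$.* The quotient $\Phi_i/d$ is continuous on a neighborhood of $\Gamma_i$ in $\mathbb T$. For $i\ge2$ this is clear, since $1\notin\Gamma_i$. For $i=1$, the quotient extends continuously to $w=1$, because $\gamma_1=0$ and (3.9) hold near that point.

On $\Gamma_i$ we have $\gamma_i=0$ and $\chi_i\le\delta$, so (3.8) gives $\Phi_i/d\ge\delta$ there. Hence $\Phi_i\ge\delta d/2$ on an open neighborhood $O_i$ of $\Gamma_i$. Moreover, $q_i(\psi)\ge0$ and $|p|^2\le K_1d$ on $\mathbb T$ for some $K_1$. The integrand is therefore nonnegative on $O_i$ for small $\varepsilon$.

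On the compact set $\mathbb T\setminus O_i$, the function $q_i(\psi)$ is bounded below by a positive constant, while the other terms are $O(\varepsilon)$. So the integrand is nonnegative there as well for small $\varepsilon$. There are finitely many indices $i$, and one $\varepsilon>0$ serves for all of them. Thus $F\in\mathcal M(\Omega)$. ∎

**Theorem 3.3.** *Let $\Omega$ be positive and regular. Then $\rho(\Omega)=\rho_{\rm aff}(\Omega)$ if and only if $\Omega$ is a disk.*

*If $\Omega$ is not a disk, there are $r>\rho_{\rm aff}(\Omega)$ and $c>0$ with the following property. For every deterministic method there is a mapping $B\in\mathcal M(\Omega)$, with zero $x^*\neq0$, such that*

$$\|\hat x_n-x^*\|\ge c\,r^n\|x^*\|\qquad\text{for all }n\ge0.$$

*Proof.* Suppose that $\Omega$ is the disk $|z-a|\le R$. Then $\psi(w)=a-R/w$, so $\rho_{\rm aff}=R/a$ by Lemma 2.5. The iteration (1.2) with $\alpha=1/a$ attains this rate on all of $\mathcal M(\Omega)$.

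Otherwise, apply Theorem 3.2 with $r_0=\psi^{-1}(0)=\rho_{\rm aff}(\Omega)$. We have $m(r_0)<0<\psi(1)=m(1)$. Hence $m(r)=0$ for some $r\in(r_0,1)$, and Lemma 2.4 applies. ∎

When the region is far from the origin, a different construction gives the nonlinear rate with its sharp leading constant.

**Theorem 3.4.** *Let $\Omega$ be regular, and let $c+iR$ be a point of $\Omega$ with largest imaginary part. Then*

$$\lim_{t\to\infty}t\,\rho(\Omega+t)=R,\qquad \lim_{t\to\infty}t\,\rho_{\rm aff}(\Omega+t)=\operatorname{cap}\Omega. \tag{3.15}$$

*The first limit is attained by the iteration (1.2) with $\alpha=1/(t+c)$. Unless $\Omega$ is a disk, $\operatorname{cap}\Omega<R$.*

*Proof.* The second limit follows from Lemma 2.5, since $\rho_{\rm aff}(\Omega+t)=\psi^{-1}(-t)$ for large $t$. We prove the remaining assertions in three steps.

*Step 1. The upper bound.* By (R2) and the Lagrange multiplier rule, some nonnegative combination $q$ of the $q_i$ vanishes at $c+iR$ and has gradient $(0,-2)$ there. These conditions force

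$$q(z)=\frac{R^2-|z-c|^2}{R}.$$

Thus $\Omega$ lies in the disk $|z-c|\le R$, and the stated iteration has rate at most $R/(t+c)$. Schwarz's lemma, applied to $w\mapsto\psi^{-1}(c-R/w)$, shows that $\operatorname{cap}\Omega<R$ unless $\Omega$ is this disk.

*Step 2. A mapping that rotates a different plane at each scale.* Fix a real number $a$ and a point $\zeta$ with $\operatorname{Im}\zeta>0$, both in the interior of $\Omega$. Join them by a Lipschitz path $\gamma:[0,1]\to\operatorname{int}\Omega$ with $\gamma(0)=a$ and $\gamma(1)=\zeta$. For large $t$, define $r\in(0,1)$ by

$$(r^{-1}-r)\operatorname{Im}\zeta=t+2\operatorname{Re}\zeta-a. \tag{3.16}$$

Then $tr\to\operatorname{Im}\zeta$ as $t\to\infty$.

Write $y=x^{(r)}$. For $k\ge1$, put

$$s_k=\Big(\sum_{j\ge k}y_j^2\Big)^{1/2},\qquad \theta_k(s)=\max\Big\{0,\ 1-\frac{2|\log(s/s_k)|}{\log(1/r)}\Big\},\qquad\theta_k(0)=0.$$

Since $s_{k+1}=rs_k$, at most one $\theta_k(s)$ is nonzero for each $s$. For $z\in\mathbb C$, let $M_k(z)$ be the operator with

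$$M_k(z)e_k=(\operatorname{Re}z)e_k-(\operatorname{Im}z)e_{k+1},\qquad M_k(z)e_{k+1}=(\operatorname{Im}z)e_k+(\operatorname{Re}z)e_{k+1},$$

which vanishes on the other basis vectors. Define

$$J(s)=aI+\sum_{k\ge1}M_k\big(\gamma(\theta_k(s))-a\big),\qquad b(s)=\sum_{k\ge1:\ s_k\le s}M_k\big(\gamma(\theta_k(s))-\zeta\big)y,$$

$$Gx=J(\|x-y\|)(x-y)+b(\|x-y\|). \tag{3.17}$$

The $k$th term of $b$ is $O(s_k)$ and vanishes at $s=s_k$. Hence $b$ is continuous, and $b(0)=0$.

Put $\eta=2\operatorname{Lip}(\gamma)/\log(1/r)$. The functions $J$ and $b$ are locally Lipschitz on $(0,\infty)$. Only one term of each sum varies at a time, so $\|J'(s)\|\le\eta/s$ and $\|b'(s)\|\le\eta$ almost everywhere. If $s=\|x-y\|\ge s'=\|x'-y\|$, it follows that

$$\|Gx-Gx'-J(s)(x-x')\|\le\eta s'\log(s/s')+\eta(s-s')\le2\eta\|x-x'\|,$$

where the logarithmic term is absent if $s'=0$. The operators $J(s)$ are bounded uniformly in $s$ and $t$, and

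$$Q_i(h,J(s)h)\ge\|h\|^2\min_{[0,1]}q_i\circ\gamma .$$

This minimum is positive and independent of $t$, while $\eta\to0$ as $t\to\infty$. Therefore $G\in\mathcal M(\Omega)$ for large $t$.

*Step 3. The lower bound.* Put $Fx=t(x-y)+Gx$. Then $F\in\mathcal M(\Omega+t)$ and $Fy=0$.

If $x\in V_{k-1}$, then $\|x-y\|\ge s_k$ and $M_k(z)x=0$ for every $z$. So the two terms with index $k$ in (3.17) add up to $-M_k(\zeta-a)y$. Now let $x\in V_n$, where $n\ge0$, and let $j\ge n+2$. Only the indices $k=j-1$ and $k=j$ contribute to the $j$th coordinate, and $x\in V_{k-1}$ for both. By (3.16),

$$(Fx)_j=-r^j\Big(t+a+2(\operatorname{Re}\zeta-a)+(r-r^{-1})\operatorname{Im}\zeta\Big)=0.$$

Thus $F(V_n)\subset V_{n+1}$, and Lemma 2.4 gives $\rho(\Omega+t)\ge r$. Hence $\liminf_{t\to\infty}t\rho(\Omega+t)\ge\operatorname{Im}\zeta$. Letting $\zeta\to c+iR$ completes the proof. ∎

We now return to the mappings in (1.1).

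**Corollary 3.5.** *Let $u\ge0$, $v>0$, and $|v-u\omega^2|<\omega$, and let $\tau$ and $\Theta$ be as in Lemma 2.2. For the class of $\omega$-Lipschitz relaxed $(u,v)$-cocoercive mappings,*

$$\rho>\rho_{\rm aff}=\frac{\sin(\pi\tau/\Theta)}{\sin(\pi^2/\Theta)}.$$

*For $u=0$, the right-hand side equals (1.5).*

*Proof.* The region has two corners, so it is not a disk. Apply Theorem 3.3, Lemma 2.5, and (2.1) with $s=0$. If $u=0$, then $\Theta=2\pi-\tau$ and $\sin(\pi^2/\Theta)=\cos(\pi\tau/(2\Theta))$, which gives (1.5). ∎

**Corollary 3.6.** *There is an absolute constant $\gamma<4/(3\sqrt3)$ such that, for the class of $\mu$-strongly monotone $L$-Lipschitz mappings and all sufficiently large $\kappa=L/\mu$,*

$$\rho\ge1-\frac\gamma\kappa,\qquad\text{whereas}\qquad \rho_{\rm aff}=1-\frac{4}{3\sqrt3\,\kappa}+O(\kappa^{-2}).$$

*Proof.* The expansion follows from (1.5). Apply Theorem 3.2 to the half-disk $\Omega_0$ with $r_0=1/2$. We obtain a monotone nonexpansive mapping $F$, independent of $\kappa$. By (2.2), its function $m$ satisfies $m(1)=0$ and $m'(1)>3\sqrt3/4$. Choose

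$$\frac1{m'(1)}<\gamma<\frac4{3\sqrt3}.$$

For large $\kappa$ we have $m(1-\gamma/\kappa)<-1/(\kappa-1)$. Hence $\mu+(L-\mu)m(r)=0$ for some $r\in(1-\gamma/\kappa,1)$. The mapping $\mu I+(L-\mu)F$ is $\mu$-strongly monotone and $L$-Lipschitz, and it satisfies the hypotheses of Lemma 2.4 with this $r$. ∎

The last corollary concerns the resolvent equations that arise as subproblems in proximal and equilibrium methods.

**Corollary 3.7.** *Consider the equations $x+\alpha Ax=0$, where $\alpha>0$ and $A:H\to H$ is monotone and $L$-Lipschitz. As $\alpha L\to0$,*

$$\rho=(1+o(1))\,\alpha L,\qquad \rho_{\rm aff}=\Big(\frac4{3\sqrt3}+o(1)\Big)\alpha L.$$

*In this limit, the rate of the iteration $x_{n+1}=-\alpha Ax_n$ is asymptotically optimal among all deterministic methods.*

*Proof.* After division by $\alpha L$, the class is $\mathcal M(\Omega_0+1/(\alpha L))$. Apply Theorem 3.4 with $c=0$ and $R=1$, and use (2.2). ∎

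*Remark 3.8.* We have not determined $\rho(\Omega)$ for any fixed region other than a disk. The gaps in Theorem 3.3 and Corollary 3.6 come from a small perturbation, and we have not estimated them numerically. All lower bounds above concern deterministic methods in an infinite-dimensional space.
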